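# Run-length halting in quantum learning: sharp sample complexity and the cost of dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-shot measurement learning (SSML) perturbs a unitary at random after each failed test and stops after $M$ consecutive successes. Bang recently bounded its mean halting time by $O(\mathsf K(d)M\ln M)$, assuming that the trajectory stays near the target once it gets there. We analyze the $d$-outcome rule simulated in that work with no assumption on the trajectory. For every initial state and every label-noise rate $q\le1/4$, the mean halting time has order $M(1+qM)^{d-2}(1-q)^{-M}$. The lower bound for $qM\ge1$ requires perturbations with a bounded density. This law removes the logarithm from the noiseless bound and raises the known noisy lower bound by a factor $(1+qM)^{d-1}$. We also find that the noiseless prefactor is $e^{\Theta(d)}$. Keeping one counter per failure label reduces it to $O(d^{1+\eta})$ for any fixed $\eta>0$, while no feedback rule can do better than order $d/\ln d$.

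## I. INTRODUCTION

When a quantum learner decides for itself when to stop, its cost is a random number of copies. Bounding that number requires control of the entire feedback trajectory, including the periods in which the learner moves away from its target.

SSML, introduced by Lee, Lee and Bang [2] and demonstrated in Ref. [3], is a simple instance of this problem. A success leaves the control unchanged. A failure triggers a random rotation, which is smaller if many successes preceded it. Learning ends after $M$ consecutive successes. Simulations and experiments indicate an infidelity inversely proportional to the number of copies.

The closest earlier work is Bang's analysis of the halting time $T$ [1]. Its main noiseless result (Theorem 3 there) is
$$\mathbb E[T]=O\big(\mathbb E[\tau_{\epsilon_0}]+\mathsf K(d)\,M\ln M\big).$$
Here $\tau_{\epsilon_0}$ is an entrance time and $\mathsf K(d)$ is an inverse improvement probability; neither is estimated. Theorem 4 there gives $\mathbb E[T]\ge[(1-q)^{-M}-1]/q$ under label noise, with no upper bound.

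The noiseless result is conditional on the trajectory never leaving a high-fidelity set after entering it. Two successive failures can violate this condition, since the second triggers a rotation of full size. The argument also counts the updates that reduce the infidelity without accounting for those that increase it.

We determine the halting time without such a condition. In the noiseless case, Theorem 1 gives
$$M\le\mathbb E[T]\le e^{Cd}M$$
from every initial state, and shows that the exponential dependence on $d$ is real. The proof does not try to show that the infidelity contracts. It uses the fact that individual components of the error occasionally land very close to zero and then stay there for a long time.

The same mechanism controls label noise. Theorem 2 gives matching upper and lower bounds, uniformly in $q$ and $M$, and shows that the output infidelity is $O(1/M)$. Finally, Theorem 3 shows that separate counters for the failure labels bring the dimension dependence close to the quantum limit.

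Trapping by a jump rate that vanishes at the target is the principle of subrecoil laser cooling [4,5], and we borrow that picture. Outcome-dependent two-level rotations were studied numerically in Ref. [6], and Ref. [7] uses a separate exploration parameter for each pair of levels. Rigorous regret bounds are known for estimator-based learners with binary measurements [8,9]. Those are different protocols, and the bounds do not apply to SSML.

## II. SSML ALGORITHM AND NOTATION

### A. Physical setting and recorded labels

Let $|\psi\rangle\in\mathbb C^d$ be unknown and put $n=d-1\ge1$. Each copy is rotated by the current control $U$ and measured in the basis $|0\rangle,\dots,|n\rangle$. Outcome $0$ is a success, and outcome $k\in[n]$ is a failure with *label* $k$. The populations and the infidelity are
$$p_k=|\langle k|U|\psi\rangle|^2,\qquad \epsilon=1-p_0 .$$
For $S\subseteq[n]$ we write $p_S=\sum_{k\in S}p_k$.

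A success is misrecorded with probability $q\le1/4$, in which case it receives a uniformly random label. A failure is misrecorded as a success with probability $q'\in[0,q]$. The choices $q'=q$ and $q'=0$ give the two noise models of Ref. [1]. Label $k$ is thus recorded with probability
$$\nu_k=(1-q')p_k+qp_0/n .$$
With $\nu=\sum_k\nu_k$, we have
$$\nu_k\ge p_k/2,\qquad \max(q,\epsilon/2)\le\nu\le q+\epsilon, \tag{1}$$
$$(1-q)(1-\epsilon)\le1-\nu\le(1-q)e^{-2\epsilon/3}. \tag{2}$$

### B. Update rule and halting condition

A recorded success leaves $U$ unchanged. A recorded label $k$ triggers a *kick*
$$U\leftarrow \exp\!\big(-i\omega\,\mathbf r\cdot\boldsymbol\sigma^{(0,k)}\big)U,\qquad \omega=\alpha/\sqrt\ell,$$
where $\boldsymbol\sigma^{(0,k)}$ are the Pauli operators on $\mathrm{span}\{|0\rangle,|k\rangle\}$.

Under the *standard rule*, $\ell$ is one plus the number of immediately preceding recorded successes. Under the *label-resolved rule*, $\ell$ is the number of copies since label $k$ was last recorded (or since the start), including the current copy. We use the standard rule unless stated otherwise.

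The halting time $T$ is the first time at which $M$ consecutive successes have been recorded. The infidelity at that time is $\epsilon_T$.

**Assumption 1 (Random kicks).** We have $0<\alpha\le1$. The vectors $\mathbf r\in\mathbb R^3$ are i.i.d. and isotropic, with $\|\mathbf r\|\le1$ and $\mathbb P(\|\mathbf r\|\ge1/2)\ge1/2$.

We call the kicks *smooth* if $\mathbf r$ also has a bounded density. The uniform laws on the unit sphere and on the unit ball both satisfy Assumption 1, and the latter is smooth.

Positive constants $c,C$ depend only on $\alpha$ and, in the smooth case, on the density bound. Constants $c_d,C_d$ may also depend on $d$. None depends on $M$, $q$, $q'$ or the initial state.

**Remark 1 (Scope).** The standard rule is the one simulated, with $\alpha=0.3$, in Sec. VI of Ref. [1]. The theorems there are written for a binary record, and the labelled record is described as changing the search geometry and the constants. The two records coincide for qubits. For $d\ge3$ our results concern the labelled record.

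## III. STOPPING-TIME FORMULATION AND BASIC ESTIMATES

### A. Runs

It is convenient to let the process continue after $T$. Its dynamics then do not depend on $M$, and $T$ is nondecreasing in $M$.

A *run* consists of the copies after one kick, up to and including the copy that triggers the next. The first run begins with the first copy. The state is constant during a run. The run ends at its $\ell$th copy with label $k$ with probability $(1-\nu)^{\ell-1}\nu_k$, so its mean length is $1/\nu$.

Suppose that $q=0$ and $M=2L$, and let $\epsilon(t)$ be the infidelity after $t$ copies. Any $M$ consecutive successes contain a block of copies $iL+1,\dots,(i+1)L$. Hence, for every integer $K\ge1$,
$$\mathbb P(T\le KM)\le\sum_{i=0}^{2K-1}\mathbb E\big[(1-\epsilon(iL))^{L}\big]. \tag{3}$$
This holds for any feedback rule that leaves the control unchanged on success.

### B. Geometry of a kick

A kick with label $k$ preserves $m=p_0+p_k$ and all other populations. Let $v$ be the normalized component of $U|\psi\rangle$ in $\mathrm{span}\{|0\rangle,|k\rangle\}$.

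We use the distance $\arccos|\langle v|w\rangle|$ on the corresponding Bloch sphere. A ball of radius $\tau$ then has normalized area $\sin^2\tau$. If $\chi$ is the distance from $v$ to $|0\rangle$, then
$$p_k=m\sin^2\chi,\qquad \chi\le\tan\chi=\sqrt{p_k/p_0}.$$

Primes denote values after the kick. Let $b$ be the sine of the distance from $v$ to $v'$. Expanding the exponential gives $b^2=\sin^2(\omega\|\mathbf r\|)(1-u^2)$, where $u$ is uniform on $[-1,1]$. By isotropy the direction of motion is uniform, so
$$p_k'=\Big|\sqrt{(1-b^2)p_k}+b\sqrt{p_0}\,e^{i\varphi}\Big|^2, \tag{4}$$
with $\varphi$ uniform and independent of $b$. Set $\zeta=\sin^2(\alpha/16)$.

**Lemma 1 (One kick).**

(a) *Drop.* If $\chi\le\omega/4$, the law of $p_k'$ dominates $dx/(4\omega^2)$ on $[0,p_k]$.

(b) *Push.* If $\omega=\alpha$ and $\chi>\alpha/4$, then with probability at least $c$,
$$\chi'\le\chi-\alpha/16,\qquad p_k'\ge\zeta m,\qquad p_0'\ge p_0+\zeta m .$$

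(c) For smooth kicks, $p_k'$ has density at most $C/(\omega^2m)$. Moreover, for every $h>0$,
$$\nu_k\,\mathbb P(p_k'\le h)\le Ch(1+q\ell). \tag{5}$$

*Proof.*—Given $s=\sin(\omega\|\mathbf r\|)>0$, the variable $b^2$ has density $1/(2s\sqrt{s^2-y})$ at $y\in[0,s^2)$. Evaluated at $y=b^2$, this is also the density of $v'$ with respect to normalized area. By Assumption 1, that density is therefore at least $1/(4\omega^2)$ within distance $\omega/2$ of $v$.

For (a), this region contains the ball of radius $\chi$ about $|0\rangle$. Normalized area corresponds to $dp_k'/m$, and $m\le1$.

For (b), take the ball of radius $\alpha/16$ centered at distance $\alpha/8$ from $v$ on a geodesic toward $|0\rangle$. It has probability at least $\zeta/(4\alpha^2)$. On it, $\chi-3\alpha/16\le\chi'\le\chi-\alpha/16$, and so $\chi'\ge\alpha/16$. Also
$$p_0'-p_0=m\sin(\chi-\chi')\sin(\chi+\chi')\ge\zeta m .$$

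For (c), the density of $s$ is at most $Cs^2/\omega^3$ on $[0,\omega]$. The density of $v'$ is then at most
$$C\omega^{-3}\int_{\sqrt y}^{\omega}\frac{s\,ds}{\sqrt{s^2-y}}\le \frac{C}{\omega^2},$$
which gives the first claim. A kick moves $v$ by at most $\omega$, so $p_k'\le h$ is possible only if $\sqrt{p_k}\le\sqrt h+\omega\sqrt m$. In that case $\nu_k\le2h+(2\omega^2+q)m$. Multiplying by $\min\{1,Ch/(\omega^2m)\}$ proves Eq. (5). ∎

Set $\epsilon_*=\alpha^2/64$ and $J_0=\lceil8\pi/\alpha\rceil+1$.

**Lemma 2 (Emptying one label).**

(a) Suppose that a run starts with $\max(\epsilon,q)\le\lambda\le\epsilon_*$, and let $0<h\le p_k$. The run ends with label $k$ and $p_k'\le h$ with probability at least $c\,\nu_kh/\lambda^2$.

(b) Under either rule, suppose that label $k$ at the next copy would give $\ell=1$. Put $a=p_k+qp_0/n$. There is an event on which the next $j\le J_0$ copies all have label $k$, where $j$ is a stopping time. Restricted to this event, the law of the population of $k$ after these copies dominates $(ca)^{J_0}dx$ on $[0,\zeta p_k]$.

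*Proof.*—(a) Put $X=\alpha^2/(64\lambda)\ge1$. There are at least $X/2$ integers $\ell\in[X,2X]$. For each of them, $(1-\nu)^{\ell-1}\ge1-4X\lambda\ge1/2$ and $32\lambda\le\omega^2\le64\lambda$. Thus $\chi\le\sqrt{2\lambda}\le\omega/4$. By Lemma 1(a), the probability is at least $(X/4)\nu_kh/(256\lambda)$.

(b) Require consecutive labels $k$, each with a push, until $\chi\le\alpha/4$. Then require one more label $k$ and apply Lemma 1(a). All these kicks have $\omega=\alpha$, and at most $J_0-1$ pushes are needed. Until the last kick, $p_0$ does not decrease and $p_k$ stays above $\zeta$ times its initial value. Each required label therefore has probability at least $\zeta a/2$. ∎

## IV. NOISELESS ANALYSIS: SEARCH COST AND DIMENSION DEPENDENCE

We allow a small amount of noise in Secs. IV A and IV B, so that the results can be reused in Sec. V.

### A. A dimension-independent capture rate

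A run lasts about $1/\epsilon$ copies. The next lemma therefore says that new labels fall below level $h$ at a rate of at least $ch$ per copy, whatever the current infidelity.

**Lemma 3 (Capture).** There is $J=J(\alpha)$ with the following property. Suppose that a run starts with $\epsilon>0$, $q\le\epsilon$, $p_S\le\epsilon/2$, and $p_k>h$ for all $k\notin S$. With probability at least $ch/\epsilon$, one of the next $J$ kicks leaves $p_k\le h$ for some $k\notin S$.

*Proof.*—If $\epsilon\le\epsilon_*$, sum Lemma 2(a) over $k\notin S$ with $\lambda=\epsilon$, using $\sum_{k\notin S}\nu_k\ge\epsilon/4$.

If $\epsilon>\epsilon_*$, it suffices to obtain probability $ch$. Put
$$J_1=\lceil16/(\zeta\alpha^2)\rceil,\qquad\theta=\epsilon_*/(4J_1+4).$$
If some $k\notin S$ has $p_k\ge\theta$, use Lemma 2(b) on the interval $[0,\zeta h]$.

Otherwise, list the labels outside $S$ by decreasing population. Their total population exceeds $\epsilon_*/2$. We can therefore cut from the list $J_1+1$ consecutive groups, each of total population in $[\theta,2\theta)$.

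At the $i$th copy, require a label from the $i$th group. This has probability at least $\theta/2$, since earlier kicks have not touched that group, and it gives $\omega=\alpha$. If $\chi\le\alpha/4$, require a drop into $[0,h]$ and stop. Otherwise require a push and continue.

After $J_1$ pushes, every $k$ in the last group satisfies $p_0\ge J_1\zeta p_k$, and hence $\chi\le\alpha/4$. The procedure thus ends with a drop within $J_1+1$ copies, and its probability is at least $ch$. ∎

### B. Search cost

Let $\tau_\lambda$ be the number of copies used until $\epsilon\le\lambda$ first holds.

**Proposition 1 (Global search bound).** There is $B=B(\alpha)\ge4$ such that, if $0<\lambda\le1$ and $q\le\lambda B^{-d}$, then from the start of any run
$$\mathbb E[\tau_\lambda]\le(2B)^d/\lambda .$$

*Proof.*—We capture the labels one at a time, starting at the lowest level. Put $h_j=\lambda B^{j-d}$ for $0\le j\le n$, so that $q\le h_0$.

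A *round* has stages $j=1,\dots,n$. Stage $j$ starts with a set $S$ of $j-1$ labels such that
$$p_S\le h_1+\dots+h_{j-1}\le2h_{j-1}\le\lambda/2 .$$
The stage ends, possibly at once, when one of the following occurs:

1. We have $\epsilon\le\lambda$. The search is complete.
2. A label in $S$ is recorded. A new round starts with $S=\emptyset$.
3. Some $k\notin S$ has $p_k\le h_j$. We add $k$ to $S$ and begin the next stage.

**Duration of a stage.** Let the stage consist of runs $i=0,\dots,R-1$, and let $\nu^{(i)}$ be the value of $\nu$ in run $i$. On $\{i<R\}$, Lemma 3 and Eq. (1) show that $R\le i+J$ has conditional probability at least $ch_j/\nu^{(i)}$. At most $J$ indices satisfy $i<R\le i+J$. Summing over $i$, we find that the mean number of copies in the stage is
$$\mathbb E\sum_{i<R}\frac1{\nu^{(i)}}\le\frac{C_0}{h_j},\qquad C_0=C_0(\alpha).$$

**Probability of a restart.** Each copy in the stage produces a label in $S$ with probability at most $p_S+q\le3h_{j-1}$. The second ending therefore has probability at most $3C_0/B$. This is at most $1/2$ for $B=\max(4,6C_0)$.

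After $n$ captures we have $\epsilon\le2h_n\le\lambda$. Each round thus completes the search with conditional probability at least $2^{-n}$, and its conditional mean cost is at most $2C_0/h_1$. Hence $\mathbb E[\tau_\lambda]\le2C_0(2B)^n/\lambda$. ∎

### C. Limits on simultaneous trapping

For the lower bound we show that few labels are trapped at the same time. We first dispose of the copies measured at large infidelity. Let $H_N(\theta)$ be the expected number of the first $N$ copies that are measured while $\epsilon>\theta$.

**Lemma 4 (Large infidelity is rare).** Let $q=0$, and fix $d$ and $\theta>0$. Under either rule, $H_N(\theta)=O(N/\ln N)$, uniformly in the initial state and counters.

*Proof.*—Constants in this proof may depend on $d$ and $\theta$. Define the *lifetime* of a kick as the number of further copies until its label is recorded again, capped at $N$. A kick that leaves population $x$ has mean lifetime
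$$\frac{1-(1-x)^N}{x}\ge\frac1{x+1/N}.$$

Suppose that $\epsilon>\theta$ at copy $s$. Some label $k$ has $p_k>\theta/n$. With probability at least $\theta/(2n)$, this label is recorded and $\cos\varphi\ge0$ in Eq. (4). Then $p_k'\ge p_k\cos^21$, and Lemma 2(b) applies. The kicks at copies $s+1,\dots,s+J_0$ therefore have conditional mean total lifetime at least
$$c\int_0^c\frac{dx}{x+1/N}=c\ln(1+cN).$$

For each label, the lifetimes of the kicks up to time $N+J_0$ are lengths of disjoint subintervals of $[0,2N+J_0]$. Each kick is counted for at most $J_0$ values of $s$. Hence $c\ln(1+cN)H_N(\theta)\le J_0n(2N+J_0)$. ∎

Fix $h\in(0,1)$. Call a label *marked* if its latest kick was made from a state with $\epsilon\le1/2$ and left its population at most $h$. Initially no label is marked. Let $Z_t$ be the number of marked labels after $t$ copies.

**Lemma 5 (Number of trapped labels).** For $q=0$ and smooth kicks, there is $A\ge1$, independent of $d$, $h$ and $t$, such that
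$$\mathbb E\big[2^{Z_t}\big]\le(1+ht)^A .$$

*Proof.*—For $0\le s\le t$, put $D_s=t-s+1/h$. Let $s^*$ be the time of the latest kick up to time $s$, or $0$ if there is none. Using the state after $s$ copies, define
$$Y_s=D_{s^*}^{A}\prod_{k=1}^n\Big(1+\mathbf 1\{k\text{ marked}\}(1-p_k)^{t-s}\Big).$$
We show that $Y_s$ is a supermartingale. For $s<t$ put
$$a_k=\mathbf 1\{k\text{ marked}\}(1-p_k)^{t-s-1},\qquad W=\prod_k(1+a_k).$$

If copy $s+1$ is a success, then $Y_{s+1}=D_{s^*}^AW$.

If it has label $k$, then $\ell=s+1-s^*$ and $D_{s^*}=D_{s+1}+\ell$. The label can be marked after this kick only if $m\ge1/2$. By Lemma 1(c) and Bernoulli's inequality, the new $k$th factor has mean at most
$$1+C\ell\int_0^h(1-x)^{t-s-1}dx\le1+\frac{A\ell}{D_{s+1}}\le\Big(\frac{D_{s^*}}{D_{s+1}}\Big)^A,$$
where $A=\max(1,2C)$. So $Y_{s+1}$ has mean at most $D_{s^*}^AW/(1+a_k)$ in this case.

Averaging over the outcome gives
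$$\mathbb E[Y_{s+1}\mid\text{past}]\le D_{s^*}^AW\Big(1-\sum_k\frac{p_ka_k}{1+a_k}\Big)\le D_{s^*}^AW\prod_k\Big(1-\frac{p_ka_k}{1+a_k}\Big)=Y_s .$$
Finally, $Y_0=(t+1/h)^A$ and $Y_t\ge h^{-A}2^{Z_t}$. ∎

### D. Noiseless sample complexity

**Theorem 1 (Noiseless halting law).** Let $q=0$. For every $d\ge2$, every $M\ge1$ and every initial state,
$$M\le\mathbb E[T]\le e^{Cd}M .$$
If the kicks are smooth, $d\ge C$, and initially $p_1,\dots,p_n>0$, then
$$\liminf_{M\to\infty}\frac{\mathbb E[T]}{M}\ge e^{cd}.$$

*Proof.*—**Upper bound.** We prove it for all $q\le B^{-d}/(2M)$. Apply Proposition 1 with $\lambda=1/(2M)$. The next $M$ copies are all recorded as successes with probability at least $1-M(q+\lambda)\ge1/4$. If a failure occurs, repeat the argument. This gives
$$\mathbb E[T]\le12(2B)^dM. \tag{6}$$

**Lower bound.** Clearly $T\ge M$. For the asymptotic claim we may take $M$ even, by monotonicity. Put
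$$h=n/M,\qquad K=\lfloor2^{n/(2A+2)}\rfloor .$$
For large $M$, all of $p_1,\dots,p_n$ initially exceed $h$.

Let $\mathcal B$ be the event that, within $KM$ copies, a kick made from $\epsilon>1/2$ leaves its label with population at most $h$. By Eq. (5) and Lemma 4,
$$\mathbb P(\mathcal B)\le Cnh\,H_{KM}(1/2)\longrightarrow0\qquad(M\to\infty).$$

Outside $\mathcal B$, if $\epsilon(t)\le h$ for some $t\le KM$, then $Z_t=n$. If instead $\epsilon(t)>h$, then $(1-\epsilon(t))^{M/2}\le e^{-n/2}$. Equation (3) and Lemma 5 now give
$$\mathbb P(T\le KM)\le2K\big[e^{-n/2}+2^{-n}(1+nK)^A+\mathbb P(\mathcal B)\big].$$
The first two terms contribute at most $2^{1+n/4}e^{-n/2}+2(2n)^A2^{-n/2}$, which is below $1/4$ for large $n$. Thus $\mathbb E[T]\ge KM/2$ for all large even $M$. ∎

By Fatou's lemma, the asymptotic lower bound also holds for a Haar-random target.

## V. CLASSIFICATION-NOISE ANALYSIS: THE ORDER OF THE BLOW-UP

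### A. Time spent near the target

Sums over $i$ in this section range over the runs that begin before halting. We truncate each run at $M$ copies. Suppressing the index $i$ on $\nu$, its conditional mean length is
$$\mu_i=\sum_{\ell=1}^M(1-\nu)^{\ell-1}\ge\frac1{\nu+1/M}. \tag{7}$$
Let $I_S$ be the indicator that $p_k\le h$ for all $k\in S$, and put $O_S(h)=\mathbb E\sum_i\mu_iI_S$. In particular, $O_\emptyset(h)=\mathbb E[T]$.

**Lemma 6 (Occupation bound).** For smooth kicks and $q,h>0$,
$$O_{[n]}(h)\le C_d\Big(\frac1q+\Big(\frac hq\Big)^n\mathbb E[T]\Big).$$

*Proof.*—The claim is trivial for $h>q$. Let $h\le q$ and $S\neq\emptyset$.

The indicator $I_S$ changes only at kicks with a label in $S$. Among these kicks, the number that start with $I_S=1$ exceeds the number that end with $I_S=1$ by at most one.

A run ends with label $k$ with probability $\nu_k\mu_i$. By Eq. (5), it ends with label $k$ and $p_k'\le h$ with probability at most
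$$Ch\sum_{\ell=1}^M(1-\nu)^{\ell-1}(1+q\ell)\le Ch\mu_i(1+q/\nu)\le2Ch\mu_i .$$
Here we used that a geometric variable conditioned to be at most $M$ has mean at most $1/\nu$. Since $\sum_{k\in S}\nu_k\ge q(p_0+p_S)/n$, we obtain
$$\frac qn\,\mathbb E\sum_i\mu_iI_S\,(p_0+p_S)\le1+Ch\sum_{k\in S}O_{S\setminus\{k\}}(h). \tag{8}$$

It remains to remove the weight $p_0+p_S$. Put $\theta=\zeta/(2n)$, and consider a run with $I_S=1$ and $p_0+p_S<\theta$. It has $\mu_i\le4$, and some $k\notin S$ has $p_k\ge1/(2n)>p_0$.

With probability at least $c_d$, the first copy of this run has label $k$ and produces a push. The next run then has $I_S=1$, $p_0\ge\theta$ and mean length at least one. Hence the runs with $p_0+p_S<\theta$ contribute to $O_S(h)$ at most $C_d$ times as much as the others. Equation (8) yields
$$O_S(h)\le\frac{C_d}q\Big(1+h\sum_{k\in S}O_{S\setminus\{k\}}(h)\Big).$$
Induction on $|S|$, using $h\le q$, completes the proof. ∎

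### B. Matching bounds and accuracy at halting

**Theorem 2 (Halting law under label noise).** Define
$$\Lambda=\frac{M(1+qM)^{d-2}}{(1-q)^M}.$$
For all $d\ge2$, $M\ge1$, $q\in[0,1/4]$, $\delta\in(0,1)$ and every initial state,
$$\mathbb E[T]\le C_d\Lambda,\qquad\mathbb P\big(T>C_d\Lambda\ln(2/\delta)\big)\le\delta .$$
If $qM<1$ or the kicks are smooth, then also
$$\mathbb E[T]\ge c_d\Lambda,\qquad\mathbb P(\epsilon_T\ge x/M)\le C_de^{-x/2}\quad(x\ge0).$$

*Proof.*—**Upper bound.** If $qM\le B^{-d}/2$, use Eq. (6) and $\Lambda\ge M$.

Otherwise put $\lambda=\min(1,B^dq)$. The process reaches $\epsilon\le\lambda$ in mean time at most $2^d/q$. This is immediate if $\lambda=1$ and follows from Proposition 1 if $\lambda<1$.

Put $h=1/(2nM)$. We now bring each label with $p_k>h$ down to at most $h$, in decreasing order of population. Each such step decreases $\epsilon$. It succeeds with probability at least $c_d/(qM)$, for the following reasons.

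- If $\lambda\le\epsilon_*$, then $\nu_k\ge q/(2n)$, and Lemma 2(a) applies.
- If $\lambda>\epsilon_*$, then $q\ge c_d$. The first label treated has $p_0+p_k\ge1/n$, and afterwards $p_0\ge1/(2n)$. So $a\ge c_d$ in Lemma 2(b), which gives probability at least $c_dh$.

After these steps, $\epsilon\le1/(2M)$. By Eq. (2), the next run halts with probability at least $(1-q)^M/2$.

Since $qM\ge c_d$, the whole attempt succeeds with probability at least $c_d(qM)^{-n}(1-q)^M$. After the search it uses at most $nJ_0+1$ runs, each of mean length at most $1/q$. Repeating the attempt gives
$$\mathbb E[T]\le C_d\,q^{-1}(qM)^n(1-q)^{-M}\le C_d\Lambda .$$

**Tail.** From any time, the process either halts or starts a new run within $M$ copies. The conditional mean remaining time is therefore at most $M+C_d\Lambda$. Markov's inequality, applied to successive blocks of twice this length, gives the tail bound.

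**Lower bound and accuracy.** Put $\rho=q+1/M$. Equations (1) and (7) give $1\le\mu_i\rho(1+M\epsilon)$. A run halts with probability $(1-\nu)^M$. Grouping the runs by $j=\lfloor M\epsilon\rfloor$ and using Eq. (2), we get
$$\mathbb P(\epsilon_T\ge x/M)\le(1-q)^M\sum_{j\ge\lfloor x\rfloor}(j+2)e^{-2j/3}\,\rho\,O_{[n]}\Big(\frac{j+1}M\Big).$$
Furthermore,
$$\rho\,O_{[n]}\Big(\frac{j+1}M\Big)\le C_d\Big(1+\frac{(j+1)^n\rho\,\mathbb E[T]}{(1+qM)^n}\Big).$$
This follows from Lemma 6 if $qM\ge1$, and from $O_{[n]}\le\mathbb E[T]$ if $qM<1$. Since $\rho(1-q)^M(1+qM)^{-n}=1/\Lambda$,
$$\mathbb P(\epsilon_T\ge x/M)\le C_de^{-x/2}\Big((1-q)^M+\frac{\mathbb E[T]}\Lambda\Big). \tag{9}$$

The accuracy bound follows from Eq. (9) and the upper bound on $\mathbb E[T]$.

At $x=0$ the left side of Eq. (9) equals one. This gives $\mathbb E[T]\ge c_d\Lambda$ once $qM$ exceeds a constant depending on $d$. Below that constant, $\Lambda\le C_dM\le C_d\mathbb E[T]$. ∎

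**Remark 2 (Search remains costly under noise).** The perfect-control bound $[(1-q)^{-M}-1]/q$ of Ref. [1] has order $\Lambda/(1+qM)^{d-1}$. With smooth kicks, SSML therefore does not attain it when $qM\gg1$. Each of the $d-1$ labels costs a further factor of order $qM$.

## VI. COMPARISON WITH THE QUANTUM LIMIT

In this section $q=0$. We ask how much of the factor $e^{\Theta(d)}$ is forced by quantum mechanics.

### A. A bound for all feedback rules

The following proposition combines Eq. (3) with the standard symmetric-subspace argument for state estimation [10].

**Proposition 2 (Quantum limit on halting).** Let $\psi$ be Haar random and $M\ge d$. Every feedback rule that leaves the control unchanged on success has $\mathbb E[T]\ge c\,dM/\ln d$, with an absolute constant $c$.

*Proof.*—Assume that $M=2L\ge n$, decreasing $M$ by one if necessary. The vector $v=U^\dagger|0\rangle$ after $t$ copies is the outcome of a measurement on $\psi^{\otimes t}$.

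Let $\Pi_t$ be the projector onto the symmetric subspace of $t$ copies, which has rank $\binom{t+n}n$. The Haar average of $|\psi\rangle\langle\psi|^{\otimes(t+L)}$ is $\Pi_{t+L}/\binom{t+L+n}n$. Since $\Pi_{t+L}\le\Pi_t\otimes\mathbb 1$,
$$\mathbb E|\langle v|\psi\rangle|^{2L}\le\frac{\binom{t+n}n}{\binom{t+L+n}n}\le\exp\Big(-\frac{nL}{t+L+n}\Big).$$

Equation (3) gives $\mathbb P(T\le KM)\le2Ke^{-n/(2K+2)}$. For large $n$ and $K=\lfloor n/(4\ln n)\rfloor-1$, this is at most $1/2$. For bounded $n$, use $T\ge M$. ∎

### B. Label-resolved counters

Under the standard rule, a label with a small population is kicked on the scale of the total error. The label-resolved rule kicks it on its own scale.

**Theorem 3 (Nearly optimal dimension dependence).** For each $\eta\in(0,1]$ there is $\alpha_0(\eta)>0$, independent of $d$, such that the label-resolved rule with $\alpha\le\alpha_0$ satisfies
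$$\limsup_{M\to\infty}\ \sup_\psi\frac{\mathbb E[T]}M\le C(\alpha,\eta)\,d^{1+\eta}.$$

*Proof.*—Constants may now depend on $\eta$. We allow arbitrary initial counters. Put $\kappa=\eta/(1+\eta)$ and $N=KM$, where the integer $K$ is chosen below.

**Potential.** Define
$$\Phi(y)=\begin{cases}e^{-y},&y\ge0,\\ 1+(e^{-\kappa y}-1)/\kappa,&y\le0,\end{cases}\qquad f(x)=\Phi\big(\ln(M\max(x,1/N))\big).$$
Then $0<f\le f_*:=K^\kappa/\kappa$, and
$$\min(Mx,1)\le Mxf(x)\le1/\kappa. \tag{10}$$
The function $\Phi$ is $C^1$ and satisfies $-\Phi\le\Phi'\le0$. Away from zero, $\Phi''\ge\kappa^2\Phi$. Hence, for $|\Delta|\le1$,
$$\Phi(y+\Delta)\ge\Phi(y)+\Phi'(y)\Delta+\frac{\kappa^2}{2e}\Phi(y)\Delta^2. \tag{11}$$

**One kick.** Fix a label $k$, and write $x=p_k$ and $\xi=\alpha^2/(\ell x)$. Suppose that $x\ge e/N$ and $\epsilon\le\alpha^2\le1/2$.

If $\xi\le1/100$, Eq. (4) shows that $\Delta=\ln(p_k'/x)$ satisfies $|\Delta|\le1$. For $0\le z<1$ we have the expansion
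$$\ln|1+ze^{i\varphi}|^2=2\sum_{j\ge1}\frac{(-1)^{j+1}z^j}{j}\cos j\varphi .$$
It gives
$$\mathbb E\Delta=\mathbb E\ln(1-b^2)\le0,\qquad\mathbb E\Delta^2\ge\frac{2p_0\,\mathbb E b^2}{x}\ge\frac\xi{15},$$
where we used $\mathbb Eb^2\ge\frac13\sin^2(\omega/2)\ge\omega^2/15$.

We apply Eq. (11) when $\xi\le1/100$, and use $f\ge0$ otherwise. This yields
$$\mathbb Ef(p_k')-f(x)\ge\gamma(\xi)f(x),\qquad\gamma(\xi)=\begin{cases}\kappa^2\xi/100,&\xi\le1/100,\\-1,&\xi>1/100.\end{cases} \tag{12}$$

For $x\le\alpha^2$, we average $\gamma$ over a geometric value of $\ell$. Keeping all negative terms, and only those positive terms with $\ell\le1/(2x)$, we get
$$\sum_{\ell\ge1}x(1-x)^{\ell-1}\gamma\Big(\frac{\alpha^2}{\ell x}\Big)\ge-100\alpha^2+\frac{\kappa^2\alpha^2}{200}\ln\frac1{400\alpha^2}\ge\alpha^2. \tag{13}$$
The last inequality determines $\alpha_0(\eta)$.

**Summation over copies.** Let $r_s$ indicate that $e/N\le p_k\le\alpha^2$ at copy $s$. Put $w_s=p_kf(p_k)$, and let $\gamma_s$ be the value of $\gamma$ that a kick with label $k$ would have at that copy.

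By Eqs. (10) and (12), the conditional mean increment of $f(p_k)$ at copy $s$ is at least
$$r_sw_s\gamma_s-\frac{ef_*}N-\frac{2}{\kappa M}\mathbf 1\{\epsilon>\alpha^2\}.$$
Writing $H=H_N(\alpha^2)$, we obtain
$$\mathbb E\sum_{s\le N}r_sw_s\gamma_s\le4f_*+\frac{2H}{\kappa M}. \tag{14}$$

An *epoch* consists of the copies after one kick with label $k$, up to and including the next such kick. During an epoch $p_k=x$ is constant, and its $\ell$th copy occurs with probability $(1-x)^{\ell-1}$. By Eq. (13), the sum of $r_sw_s(\gamma_s-\alpha^2)$ over an epoch has nonnegative conditional mean.

Sum this over the epochs that begin by time $N$. The result differs from the sum over $s\le N$ in two stretches: the copies before the first epoch, and the part of the last epoch after time $N$. On each stretch the expected sum of $w_s$ is at most $f_*$. As $|\gamma_s-\alpha^2|\le2$,
$$\mathbb E\sum_{s\le N}r_sw_s(\gamma_s-\alpha^2)\ge-4f_*. \tag{15}$$

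The copies with $r_s=0$ contribute at most $ef_*+H/(\kappa M)$ to $\mathbb E\sum_{s\le N}w_s$. Combining this with Eqs. (10), (14) and (15) gives
$$\mathbb E\sum_{s\le N}\min(Mp_k,1)\le C_1(MK^\kappa+H),$$
where $C_1$ depends only on $\alpha$ and $\eta$.

**Halting.** Sum over $k$ and use Lemma 4. As $M\to\infty$,
$$\frac1N\sum_{s\le N}\mathbb E\min(M\epsilon,1)\le C_1nK^{\kappa-1}+o(1).$$
Take $K=\lceil(4C_1n)^{1+\eta}\rceil$, so that the first term is at most $1/4$. For large $M$, some copy $s\le N$ then has $\mathbb E\min(M\epsilon,1)\le1/2$.

The $M$ copies starting there are all successes with probability at least $1/2$. This bound is uniform in the initial state and counters, so repetition gives $\mathbb E[T]\le2(K+1)M$. ∎

## VII. DISCUSSION

### A. Summary of contributions

(i) *Halting takes linear time.*—Noiseless SSML stops after $\Theta(M)$ copies on average, from every initial state, with output infidelity $O(1/M)$.

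(ii) *Noise has a precise cost.*—For smooth kicks, the order $M(1+qM)^{d-2}(1-q)^{-M}$ holds below, at and above the threshold $qM\sim1$.

(iii) *A shared counter is exponentially expensive.*—For fixed $\alpha$, smooth kicks and a generic initial state, the standard rule has prefactor $e^{\Theta(d)}$. With $d-1$ counters the prefactor is $O(d^{1+\eta})$, against a quantum limit of order $d/\ln d$.

### B. Limitations and future directions

We have not treated an unlabelled binary record for $d\ge3$, because our proofs use that a kick leaves the other failure populations unchanged. The exponential lower bound requires smooth kicks, as do the lower bound and the accuracy bound of Theorem 2 when $qM\ge1$. The two constants in the exponents of Theorem 1 do not match. Theorem 3 is asymptotic in $M$, and our value of $\alpha_0(\eta)$ is far too small for practical use. The dimension dependence of the label-resolved rule at $\alpha=0.3$ remains open.
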